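\documentclass[12pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The Alphabet Cost of Separation\\ in Wiretap Networks of Type II}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider perfectly secure multicast against a wiretapper who reads any $\mu$ edges, with randomness available only at the source. The standard capacity-achieving schemes are \emph{separated}: a wiretap code at the source is followed by a network code that delivers the whole codeword to every receiver. We show that separation can be very expensive in alphabet size, already when the secrecy capacity is one symbol. We construct networks of polynomial size on which a field of size $O(\sqrt{\mu})$ achieves capacity, while the smallest alphabet of a capacity-achieving separated code, linear or not, is $\mu^{\Theta(\sqrt{\mu})}$. This follows from a trade-off between alphabet size and key entropy that holds for all such codes, separated or not, on these networks. On a second family of polynomial size, a binary code achieves capacity, while scalar linear separated codes need a field of size $2^{\Omega(\sqrt{\mu})}$. For min-cut two and scalar linear codes, the worst-case penalty is logarithmic in the network size, up to a double-logarithmic factor.
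\end{abstract}

\section{Introduction}
Let a source be connected to $t$ receivers by a directed acyclic network $G=(V,E)$ with unit capacity edges, and let $n$ be the min-cut to each receiver. A wiretapper picks $\mu<n$ edges and reads their packets. If only the source can generate randomness, then $k=n-\mu$ symbols, and no more, can be multicast with perfect secrecy over a large enough alphabet. This paper is about how large the alphabet has to be, and how much of its size is due to the usual way of building the code.

Cai and Yeung \cite{CY} achieved the rate $n-\mu$ over fields with more than $\binom{|E|}{\mu}$ elements. Their code uses $\mu$ key symbols, which is the minimum \cite{CY,GLF2}. Feldman \emph{et al.}\ \cite{FMSS} showed that securing a prescribed linear network code at this rate can require a large field. El Rouayheb, Soljanin and Sprintson \cite{ESS} recast the problem as a network version of the Ozarow-Wyner channel \cite{OW}. Their scheme separates into a coset code, which maps the secret to a word $Y$ of length $n$, and a network code, which multicasts $Y$. By designing the two together, they showed that a field of size $\binom{|E|-1}{\mu-1}+t$ suffices, and they also gave a bound independent of $|E|$. They concluded that the separation carries no penalty, and asked for tighter bounds on the alphabet.

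Later work has reduced the alphabet within the same architecture. Guang \emph{et al.}\ \cite{GLF1} and Guang and Yeung \cite{GY} reduced the number of wiretap sets that must be considered. Silva and Kschischang \cite{SK} used rank-metric codes to secure any linear network code over $\F_q$ with an alphabet of size $q^n$. In all these schemes every receiver decodes the key along with the secret. Cui, Ho and Kliewer \cite{CHK} showed that doing so can lose rate when the capacities or wiretap sets are nonuniform. In the uniform model it loses no rate, and we know of no earlier work on what it loses in alphabet size.

We show that the loss can be superpolynomial in the size of the network. All our results concern perfect secrecy with $\mu=n-1$, so that the capacity is one symbol. ``Linear'' always means scalar linear.
\begin{enumerate}
\item For infinitely many $\mu$, there is a network with $O(\mu^{5/2})$ edges that can be secured over a field of size $O(\sqrt\mu)$ by using $O(\sqrt\mu)$ key symbols beyond the minimum. The smallest alphabet of a separated code for this network, linear or not, is $\mu^{\Theta(\sqrt\mu)}$ (Corollary~\ref{cor:sep}).
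\item Over a given alphabet on which a secure code exists, $\log\binom{|E|}{\mu}$ bits of key entropy beyond the minimum always suffice. On some networks and alphabets, this many are necessary up to a constant factor, even for nonlinear codes (Corollary~\ref{cor:key}).
\item For infinitely many $\mu$, there is a network with $O(\mu^6)$ edges that has a binary secure code, while every linear separated code needs a field of size $2^{\Omega(\sqrt\mu)}$ (Theorem~\ref{th:bin}). This applies to all the full-rate constructions in \cite{CY,FMSS,ESS,GLF1,GY,SK}, however their parameters are chosen.
\item For $n=2$, the two-source case of \cite{ESS}, separating a linear code multiplies the field size by $O(\log|E|)$ at most. Among linear codes, this is tight up to a factor $O(\log\log|E|)$ (Theorem~\ref{th:two}).
\end{enumerate}
Our superpolynomial lower bounds adapt the random hyperplane argument that Gopi, Guruswami and Yekhanin \cite{GGY} gave for linear maximally recoverable codes.

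The paper is organized as follows. Section~\ref{sec:model} gives the model and a small example. Section~\ref{sec:design} constructs the first family of networks and its secure code. Section~\ref{sec:trade} proves the trade-off between alphabet and key. Section~\ref{sec:bin} treats networks with binary codes. Section~\ref{sec:con} discusses related schemes, and Section~\ref{sec:conc} lists open problems.

\section{Wiretap Network II}\label{sec:model}
Each edge carries one packet from an alphabet $\A$ of size $Q\ge2$, and $Z_W$ denotes the packets on $W\subseteq E$. We take $\mu=n-1\ge1$ throughout, write $[m]=\{1,\dots,m\}$, and take logarithms to base two. The secret $S$ is uniform on $\A$. The source chooses its outgoing packets by an arbitrary randomized rule. Every other node applies deterministic functions to its incoming packets. The code is \emph{secure} if every receiver recovers $S$ without error and $Z_W$ is independent of $S$ whenever $|W|\le\mu$.

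\begin{lemma}\label{lem:unif}
In a secure code, any $n$ packets that determine $S$ are independent and uniform.
\end{lemma}
\begin{IEEEproof}
Let $Z_{-i}$ denote all of the packets $Z_1,\dots,Z_n$ except $Z_i$. Then $\log Q=H(S|Z_{-i})\le H(Z_i|Z_{-i})$. By the chain rule, $H(Z_1,\dots,Z_n)\ge n\log Q$.
\end{IEEEproof}

Applying the lemma to a minimum cut shows that the \emph{excess key}
\[
\kappa=H(Z_E|S)-\mu\log Q=H(Z_E)-n\log Q
\]
is nonnegative. A code is \emph{separated} if the source maps $S$ at random to a word $Y\in\A^n$, all packets are functions of $Y$, and every receiver recovers $Y$. A secure separated code has $\kappa=0$.

A code is \emph{linear} if $\A=\F_q$, the source packets are linear in $S$ and an independent uniform key vector, and all other nodes act linearly. A linear code hides $S$ from $W$ exactly when there is a \emph{witness}: a value of the secret and key with $S\ne0$ and $Z_W=0$. In a linear separated code, $S$ and the packets are linear forms in $Y$, and secrecy means that no $\mu$ packets span $S$.

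We describe networks by listing their symbols. A \emph{symbol} is an edge whose head has no other incoming edge. A node \emph{reads} the symbol if it has an edge from that head. A \emph{source symbol} leaves the source, and a \emph{coded symbol} leaves a new node that reads specified earlier symbols. Every other edge carries a function of one symbol, so it suffices to consider wiretappers who observe symbols. In our networks each receiver reads exactly $n$ symbols. Its min-cut is then exactly $n$ whenever a secure code exists, since a smaller cut would reveal $S$.

\begin{example}[Three Edges per Receiver]\label{ex:three}
Let $n=3$. Take source symbols $x_1,\dots,x_M$ and $y_{ab}$ for $a<b$, and one receiver reading each triple $(x_a,x_b,y_{ab})$. Over $\F_2$, let the $x_a$ be independent key bits and let $y_{ab}=S+x_a+x_b$. No one or two symbols sum to $S$, so this code is secure.

In a separated code, $Y$ is uniform on $\A^3$, and $Q^2$ of its values give a fixed value of $S$. By Lemma~\ref{lem:unif} and secrecy, each pair $(x_a,x_b)$ takes every value exactly once on this set. Fix a point of the set. The other points that agree with it in $x_a$ form $M$ disjoint sets of size $Q-1$, one for each $a$. Hence $Q\ge M-1$, which is about $\sqrt{2t}$.
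\end{example}

The penalty in this example is polynomial in the network size. We next make it much larger.

\section{Secure Code Design without Separation}\label{sec:design}
Fix positive integers $d$, $m$ and $s$, and put
\[
w=d+1,\qquad r=2w,\qquad \ell=(2s-1)w,\qquad n=r\ell .
\]
A \emph{star} consists of source symbols $x_0,\dots,x_d$ and coded symbols $z_{u,a}$, for $u\in[d]$ and $a\in[m]$, where $z_{u,a}$ reads $x_0$ and $x_u$. We also write $z_{u,0}=x_0$.

The network $\N(d,m,s)$ has $r+1$ \emph{blocks}. Block $0$ consists of $\ell$ source symbols. Each of the blocks $1,\dots,r$ consists of $2s-1$ stars. Let $X_i$ be the vector of the $\ell$ source symbols of block $i$. There are two kinds of receivers:
\begin{enumerate}
\item For $0\le i\le r$, receiver $R_i$ reads $X_j$ for all $j\neq i$.
\item For $u\in[d]$ and $0\le a<b\le m$, receiver $R_{u,a,b}$ reads, in every star, $z_{u,a}$, $z_{u,b}$, and $x_v$ for all $v\in[d]\setminus\{u\}$.
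\end{enumerate}
Thus $t=\Theta(dm^2)$ and $|E|=\Theta(ndm^2)$.

Our code composes a threshold scheme \cite{Sh} on the blocks with a sharing inside each block, in the manner of \cite{BL}. Let $m\ge d+2$ be a power of two, and work over $\F_{2m}$. Let $C=\{c_1,\dots,c_m\}$ be an additive subgroup of index two, let $\theta\notin C$, and let $\gamma_1,\dots,\gamma_r$ be distinct and nonzero. In every star, set
\begin{equation}\label{eq:star}
z_{u,a}=x_u+c_ax_0 .
\end{equation}
The \emph{value} of a star is $\theta x_0+x_1+\dots+x_d$. For $i\ge1$, let $\sigma_i$ be the sum of the values of the stars in block $i$. Let $\sigma_0$ be the sum of the symbols in block $0$. The source draws $(X_0,\dots,X_r)$ uniformly from the solutions of
\begin{equation}\label{eq:outer}
S=\sum_{i=1}^r\sigma_i,\qquad \sigma_0=\sum_{i=1}^r\gamma_i\sigma_i .
\end{equation}
Receiver $R_i$ knows every $\sigma_j$ except $\sigma_i$, and so it recovers $S$. Receiver $R_{u,a,b}$ solves for $x_0$ and $x_u$ in each star, after which it knows $X_1,\dots,X_r$.

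To check secrecy, consider first a star in which at most $d$ symbols are observed. We claim that some assignment to the star has nonzero value and makes all observed symbols zero. If for some $u\in[d]$ none of $x_u,z_{u,1},\dots,z_{u,m}$ is observed, set $x_u=1$ and the other source symbols to zero. Otherwise exactly one of them is observed for each $u$, and $x_0$ is not observed. In that case set $x_0=1$. Set $x_u=c_a$ if $z_{u,a}$ is observed, and $x_u=0$ if $x_u$ is observed. The value lies in $\theta+C$, so it is nonzero, and the claim follows.

A block in which fewer than $\ell$ symbols are observed contains such a star or, if it is block $0$, an unobserved symbol. By scaling, we can give its $\sigma_i$ any value while keeping its observed symbols zero. Since $\mu<r\ell$, at least two of the $r+1$ blocks are of this kind. Set all other blocks to zero. If the two blocks are $i,j\ge1$, take $(\sigma_i,\sigma_j)=(\gamma_j,\gamma_i)$. If they are $0$ and $i$, take $(\sigma_0,\sigma_i)=(\gamma_i,1)$. In both cases \eqref{eq:outer} holds with $S\neq0$, so we have a witness.

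The source symbols are uniform on a space of dimension $n+\ell-1$. We have therefore proved the following.

\begin{theorem}\label{th:code}
If $m\ge d+2$ is a power of two, then $\N(d,m,s)$ has a secure linear code over $\F_{2m}$ with $\kappa=(\ell-1)\log(2m)$.
\end{theorem}

\section{Alphabet Size and Excess Key}\label{sec:trade}
In this section we show that a small alphabet for $\N(d,m,s)$ has to be paid for with excess key. No linearity is assumed.

\begin{theorem}\label{th:trade}
Every secure code for $\N(d,m,s)$ over an alphabet of size $Q$ satisfies
\begin{equation}\label{eq:trade}
\kappa\ \ge\ s\log\frac{m^d}{4Q}-\log\frac{d+1}{2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $X=(X_1,\dots,X_r)$, $D=m^d$ and $\varepsilon=Q/D$. Lemma~\ref{lem:unif}, applied to the three cases $R_0$, $R_i$ and $R_{u,a,b}$, gives the following facts.
\begin{enumerate}
\item[(a)] $X$ is uniform on $\A^n$. Also, $S=f(X)$ for some function $f$.
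\item[(b)] For each $i\in[r]$, the vector $(X_j)_{0\le j\le r,\,j\ne i}$ is uniform on $\A^n$.
\item[(c)] In each star, $(x_0,x_u)\mapsto(z_{u,a},z_{u,b})$ is a bijection of $\A^2$ for $0\le a<b\le m$.
\end{enumerate}
All function spaces below carry the unnormalized inner product.

\emph{Step 1: One star.} For $\mathbf a\in[m]^d$, partition the set $\A^w$ of values of $(x_0,\dots,x_d)$ according to the value of $(z_{1,a_1},\dots,z_{d,a_d})$. By (c), each class contains exactly one point for each value of $x_0$. If $a_u\ne b_u$, then $z_{u,a_u}$ and $z_{u,b_u}$ determine $x_0$. Hence a class for $\mathbf a$ and a class for $\mathbf b\neq\mathbf a$ share at most one point.

Let $P_{\mathbf a}$ be the orthogonal projection that averages a function on $\A^w$ over the classes for $\mathbf a$. Its $(x,x')$ entry is $1/Q$ if $x$ and $x'$ are in the same class, and zero otherwise. Therefore
\[
\tr P_{\mathbf a}=Q^d,\qquad \tr(P_{\mathbf a}P_{\mathbf b})=Q^{d-1}\quad(\mathbf a\ne\mathbf b).
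\]
The matrix $T=\sum_{\mathbf a}P_{\mathbf a}$ is positive semidefinite. The Cauchy-Schwarz inequality for its eigenvalues gives
\[
\rank T\ge\frac{(\tr T)^2}{\tr T^2}=\frac{D^2Q^{2d}}{DQ^d+D(D-1)Q^{d-1}}=\frac{D}{Q+D-1}\,Q^w .
\]
So the orthogonal projection $\Pi$ onto the kernel of $T$ has rank at most $\varepsilon Q^w$. We write $T_j$ and $\Pi_j$ for these operators for star $j$, acting on functions on $\A^n$ through the coordinates of that star. Operators of different stars commute.

\emph{Step 2: Secrecy.} Let $\phi$ be a bijection from $\A$ to the $Q$-th roots of unity, so that $\mathbb E\,\phi(S)=0$. For $g\in\A^\ell$ define
\[
F_g(x)=\phi(f(x))\Pr[X_0=g\mid X=x],\qquad x\in\A^n .
\]
Let $I$ consist of $s$ stars from each of the blocks $1,\dots,r$, and choose a vector $\mathbf a$ for each star in $I$. Let $Z$ consist of the $d$ corresponding coded symbols of each star in $I$, together with the $w$ source symbols of every other star. Then $(X_0,Z)$ comprises $\ell+n-rs=n-w\le\mu$ symbols, so it is independent of $S$. Since $Z$ and $S$ are functions of $X$,
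\[
\mathbb E[F_g(X)\mid Z]=\mathbb E[\phi(S)\mathbf 1\{X_0=g\}\mid Z]=0 .
\]
By (a), the left side is the result of applying to $F_g$ the chosen projections $P_{\mathbf a}$ of the stars in $I$. Summing over all choices gives $(\prod_{j\in I}T_j)F_g=0$. Multiplying by the pseudoinverses of the $T_j$ gives
\begin{equation}\label{eq:kill}
\Bigl(\prod_{j\in I}(1-\Pi_j)\Bigr)F_g=0 .
\end{equation}

Decompose the function space into the joint eigenspaces of the $\Pi_j$. Let $B_i$ project onto the sum of those eigenspaces on which $\Pi_j=1$ for at least $s$ stars $j$ of block $i$. On an eigenspace where all $B_i$ vanish, every block has at least $s$ stars with $\Pi_j=0$. By \eqref{eq:kill}, $F_g$ has no component in such an eigenspace. Hence
\begin{equation}\label{eq:union}
\|F_g\|^2\le\sum_{i=1}^r\|B_iF_g\|^2 .
\end{equation}
The projection $B_i$ acts only on the coordinates of block $i$. As an operator on functions on $\A^\ell$, its rank is at most $\binom{2s-1}{s}\varepsilon^sQ^\ell\le4^{s-1}\varepsilon^sQ^\ell$.

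\emph{Step 3: The right side of \eqref{eq:union}.} Fix $i$ and all coordinates of $x$ outside block $i$. Arrange the numbers $F_g(x)$ in a $Q^\ell\times Q^\ell$ matrix $M$, with rows indexed by the coordinates of block $i$ and columns by $g$. The absolute values in each row sum to one. By (a), those in column $g$ sum to $Q^\ell$ times the probability that $X_0=g$ given the fixed coordinates. By (b), this is also one. So $M$ has operator norm at most one, by the Schur test, and its Frobenius norm after projection satisfies
\[
\|B_iM\|_{\mathrm F}^2\le\|B_i\|_{\mathrm F}^2\le4^{s-1}\varepsilon^sQ^\ell .
\]
Summing over the $Q^{n-\ell}$ values of the fixed coordinates gives
\begin{equation}\label{eq:up}
\sum_g\|B_iF_g\|^2\le4^{s-1}\varepsilon^sQ^n .
\end{equation}

\emph{Step 4: The left side of \eqref{eq:union}.} Let $p(g|x)=\Pr[X_0=g\mid X=x]$. By Jensen's inequality,
\begin{equation}\label{eq:low}
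\sum_g\|F_g\|^2=Q^n\,\mathbb E\,p(X_0|X)\ge Q^n2^{-H(X_0|X)}\ge Q^n2^{-\kappa},
\end{equation}
where the last step uses $H(X_0|X)\le H(Z_E)-H(X)=\kappa$. Combining \eqref{eq:union}--\eqref{eq:low} yields $2^{-\kappa}\le r4^{s-1}\varepsilon^s=\frac w2(4\varepsilon)^s$, which is \eqref{eq:trade}.
\end{IEEEproof}

We now examine two special cases. The first has one star per block, and the second has many small stars.

\subsection{Separated Codes}
For $s=1$, Theorem~\ref{th:trade} reads
\begin{equation}\label{eq:s1}
\log Q+\kappa\ \ge\ d\log m-\log(2d+2).
\end{equation}
Thus packet length and excess key cannot both be small.

\begin{corollary}\label{cor:sep}
Let $m\ge2d+5$ be a power of two. The network $\N(d,m,1)$, for which $\mu=2(d+1)^2-1$, has a secure linear code over $\F_{2m}$ with $\mu+d$ key symbols. The smallest alphabet size $Q_{\rm sep}$ of a secure separated code, linear or not, satisfies
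\[
\frac{m^d}{2d+2}\le Q_{\rm sep}\le m^{d+1}.
\]
For the smallest allowed $m$, we have $|E|=O(\mu^{5/2})$, $2m=O(\sqrt\mu)$ and $Q_{\rm sep}=\mu^{\Theta(\sqrt\mu)}$.
\end{corollary}
\begin{IEEEproof}
The first claim is Theorem~\ref{th:code}, and the lower bound is \eqref{eq:s1} with $\kappa=0$.

For the upper bound we use the following property of linearized Reed-Solomon codes \cite{MP}, \cite[Prop.~1 and Cor.~2]{MK}. Take at most $m-1$ blocks of coordinates, each of length at most $w$, with total length at least $n$. Then there is a linear code of dimension $n$ over $\F_{m^w}$ that is MDS after any invertible change of coordinates within each block by a matrix over $\F_m$.

Use $r+1$ blocks of length $w$ and one of length one, and let $(X_0,\dots,X_r,S)$ be a uniform codeword. Define the coded symbols by \eqref{eq:star}, with $c_1,\dots,c_m$ now the elements of $\F_m$. Every receiver obtains $n$ coordinates of the codeword, and so recovers $Y=(X_1,\dots,X_r)$. Any $\mu$ symbols are determined by at most $\mu$ coordinates after a suitable change of coordinates over $\F_m$ in each block. Since $S$ is a further coordinate of the resulting MDS code, it is independent of them.
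\end{IEEEproof}

The key of Theorem~\ref{th:code} is also nearly as short as possible here. For $Q=2m$, inequality \eqref{eq:s1} gives $\kappa\ge(d-2)\log m-1$, and the code uses $d\log(2m)$.

\subsection{The Key Needed over a Small Alphabet}
The following bound holds in every network. It uses the small sample space argument of Koller and Megiddo \cite{KM}.

\begin{proposition}\label{prop:key}
If a network has a secure code over $\A$, then it has one over $\A$ with $\kappa\le\log\binom{|E|}{\mu}$.
\end{proposition}
\begin{IEEEproof}
Fix a value of $S$, and let $p$ be the conditional distribution of the source packets. Consider the distributions supported within the support of $p$ that induce the same law of $Z_W$ as $p$ for every $W$ of size $\mu$. They form a nonempty polytope defined by nonnegativity and $\binom{|E|}{\mu}Q^\mu$ linear equations. A vertex of this polytope has at most that many nonzero entries. Replace $p$ by a vertex for each value of $S$. Decoding and secrecy are unaffected, and $H(Z_E|S)\le\log\bigl(\binom{|E|}{\mu}Q^\mu\bigr)$.
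\end{IEEEproof}

\begin{corollary}\label{cor:key}
Let $m\ge256$ be a power of two and let $s\ge1$. The network $\N(2,m,s)$ has a secure code with $Q=2m$. Every secure code for it with $Q\le m^{3/2}$ has $\kappa=\Omega\bigl(\log\binom{|E|}{\mu}\bigr)$, with an absolute implied constant.
\end{corollary}
\begin{IEEEproof}
Existence is Theorem~\ref{th:code}. Here $n=18(2s-1)$ and $|E|=O(nm^2)$, so $\log\binom{|E|}{\mu}=O(s\log m)$. Since $m^2/(4Q)\ge m^{1/4}$, Theorem~\ref{th:trade} gives $\kappa\ge\frac s4\log m-1\ge\frac s8\log m$.
\end{IEEEproof}

\section{Networks with Binary Secure Codes}\label{sec:bin}
The field in Corollary~\ref{cor:sep} grows with $\mu$. When the comparison is with linear separated codes, a superpolynomial penalty occurs even on networks that can be secured over $\F_2$.

\subsection{Large Min-Cut}
The network $\mathcal B(n)$ has source symbols $a_i,b_i,c_i$ for $i\in[n]$. For each $(i,j,k)\in[n]^3$ it has a coded symbol $z_{ijk}$ that reads $a_i$, $b_j$ and $c_k$. One receiver reads all the $a_i$, one all the $b_i$, and one all the $c_i$. In addition, for every three coded symbols whose indices agree in the same two positions, there is a receiver that reads these three symbols and $n-3$ \emph{private} source symbols of its own. The network has $O(n^6)$ edges.

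\begin{theorem}\label{th:bin}
Let $d\ge1$ and $n=36d(d+1)+3$. Then $\mathcal B(n)$ has a secure linear code over $\F_2$. Every secure linear separated code for it over $\F_q$ has
\[
q\ge\frac{2^d-1}{d+1}=2^{\Omega(\sqrt\mu)} .
\]
\end{theorem}
\begin{IEEEproof}
\emph{The binary code.} Set $z_{ijk}=a_i+b_j+c_k$. Draw the source symbols uniformly, subject to two kinds of constraint. First, $\sum a_i=\sum b_i=\sum c_i=S$. Second, the $n$ symbols read by each additional receiver sum to $S$. All receivers can then decode.

Consider $n-1$ observed symbols. Call $a_i$ \emph{untouched} if neither it nor a coded symbol reading it is observed, and likewise for $b_j$ and $c_k$. An observed symbol touches at most one symbol of each letter, so there is an untouched symbol of each letter. Set these three to $1$ and all other $a_i,b_j,c_k$ to $0$. Then $S=1$, and all observed non-private symbols are zero. Any receiver with an unobserved private symbol can have its constraint met through that symbol.

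Since $2(n-3)>n-1$, at most one receiver has all its private symbols observed. By symmetry, suppose it reads $z_{ijk},z_{i'jk},z_{i''jk}$. At most two other symbols are observed. We may therefore choose the first untouched symbol among $a_i,a_{i'},a_{i''}$, and the other two different from $b_j$ and $c_k$. The three coded symbols then sum to $1$, so the private symbols can all be zero. This gives a witness.

\emph{The lower bound.} Take a secure linear separated code over $\F_q$, and view the symbols as linear forms on $\F_q^n$. The symbols read by any receiver form a basis. Put $r=d+1$ and $L=n/3=12rd+1$. Start with a set $A$ of $L$ of the $a_i$. Since the $b_j$ span, we can add a set $B$ of $L$ of them and keep independence. Adding a suitable set $C$ of $L$ of the $c_k$ gives a basis $A\cup B\cup C$.

Write each $z_{ijk}$ as a combination of $a_i,b_j,c_k$, and call it \emph{full} if all three coefficients are nonzero. For fixed $j,k$, the coefficient of $a_i$ vanishes for at most two values of $i$. Otherwise some receiver would read three symbols in the span of $b_j$ and $c_k$. The same holds in the other two positions. So among the coded symbols indexed by $A\times B\times C$, a fraction at most $6/L$ are not full.

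Now choose distinct basis elements uniformly at random, with the following names:
\begin{enumerate}
\item $x_{iu}\in A$ for $i\in[r]$ and $u\in[d]$;
\item $y_i\in B$ for $i\in[r]$, and $o\in C$;
\item $p_{iu}$ for $0\le i\le r$ and $u\in[d]$, in $B$ for even $i$ and in $C$ for odd $i$.
\end{enumerate}
Let $g_{iu}$ be the coded symbol that reads $x_{iu},p_{i-1,u},p_{iu}$, and let $e_{iu}$ be the one that reads $x_{iu},y_i,o$. Each of these $2rd$ symbols has a uniformly random index in $A\times B\times C$. Since $2rd\cdot6/L<1$, we can fix a choice for which all of them are full.

The wiretapper observes every basis element except the $x_{iu}$, the $y_i$, and the $p_{iu}$ with $0<i<r$. He also observes every $g_{iu}$, and one of $x_{iu}$ and $e_{iu}$ for each $(i,u)$, to be chosen below. The number of observed symbols is
\[
\bigl(n-rd-r-(r-1)d\bigr)+rd+rd=n-1 .
\]
We work modulo the basis elements in the first group.

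Choose $\lambda_{11},\dots,\lambda_{1d}$ independently and uniformly in $\F_q$. For each $u$, determine $\lambda_{2u},\dots,\lambda_{ru}$ in turn so that $p_{1u},\dots,p_{r-1,u}$ have coefficient zero in $S-\sum_{i,u}\lambda_{iu}g_{iu}$. Fullness makes this possible, and makes each $\lambda_{iu}$ a nonconstant affine function of $\lambda_{1u}$. We obtain
\begin{equation}\label{eq:res}
S-\sum_{i,u}\lambda_{iu}g_{iu}\equiv\sum_{i=1}^r\Bigl(\eta_iy_i+\sum_{u=1}^d\xi_{iu}x_{iu}\Bigr).
\end{equation}
Here the $\eta_i$ are constants, and $\xi_{iu}$ is a nonconstant affine function of $\lambda_{1u}$. So for each $i$, the vector $(\xi_{i1},\dots,\xi_{id})$ is uniform on $\F_q^d$.

Each $e_{iu}$ is congruent to a nonzero multiple of $x_{iu}+\tau_{iu}y_i$, with $\tau_{iu}\ne0$. Suppose that a nonempty set $U\subseteq[d]$ satisfies
\begin{equation}\label{eq:hit}
\sum_{u\in U}\tau_{iu}\xi_{iu}=\eta_i .
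\end{equation}
Then the $i$-th term of \eqref{eq:res} is spanned by the $e_{iu}$ with $u\in U$ and the $x_{iu}$ with $u\notin U$.

There are $D=2^d-1$ nonempty sets $U$. Their indicator vectors are pairwise linearly independent over every field. So the events \eqref{eq:hit} are pairwise independent, each with probability $1/q$. By Chebyshev's inequality, the probability that none occurs is at most $q/D$. If $q<D/r$, some choice of the $\lambda_{1u}$ therefore admits a set $U$ for every $i$. Then $n-1$ symbols span $S$, contradicting secrecy.
\end{IEEEproof}

\subsection{Two Sources}
For $n=2$, it is shown in \cite{ESS} that a field of size about $\sqrt{2t}$ is sufficient and is sometimes necessary. Only a logarithmic factor of this can be due to separation.

\begin{theorem}\label{th:two}
Let $n=2$ and $\mu=1$.
\begin{enumerate}
\item If a network has a secure linear code over $\F_q$, then it has a secure linear separated code over every field with more than $q\ln|E|$ elements.
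\item There are arbitrarily large networks with a secure linear code over $\F_2$ on which every secure linear separated code needs a field of size $\Omega(\log|E|/\log\log|E|)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) We may assume that every node is reachable from the source. In the given code, secrecy implies that each packet is zero with probability at least $1/q$ when $S=1$. Let $L=\lfloor q\ln|E|\rfloor+1$. Since $|E|(1-1/q)^L<1$, there are key values $K_1,\dots,K_L$ such that every packet vanishes at one of the points $(1,K_j)$.

Color the edges in topological order, giving each edge a color $j$ for which its packet vanishes at $(1,K_j)$. If all edges entering a node other than the source have the same color, give this color to its outgoing edges, as linearity permits. No receiver has all incoming edges of one color $j$, since it could not distinguish $(1,K_j)$ from $(0,0)$.

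In the new field, take distinct elements $\theta_1,\dots,\theta_L$ and a single key symbol $K$. Send $K+\theta_jS$ on every edge of color $j$. A node that receives one color forwards its packet. A node that receives two colors recovers $(S,K)$ and can form any packet. This code is secure and separated.

2) Let $d\ge2$. Take a source symbol $x_v$ for each nonzero $v\in\F_2^d$. For each pair $u\neq v$, take a coded symbol that reads $x_u$ and $x_v$, and a receiver that reads this symbol and $x_{u+v}$. Then $|E|=\Theta(4^d)$. With $K$ uniform in $\F_2^d$, put $x_v=S+\langle v,K\rangle$ and let the coded symbol be $x_u+x_v=\langle u+v,K\rangle$. This binary code is secure.

In a secure linear separated code over $\F_q$, each $x_v$ is a nonzero form on $\F_q^2$ that is not proportional to $S$. Color $v$ by the span of $x_v$, using $q$ colors. No triple $u,v,u+v$ is monochromatic, since its receiver would then get rank at most one. Give each pair of points of $\F_2^d$ the color of its sum. This edge coloring of a complete graph has no monochromatic triangle, so $2^d<3\,q!$ by the Ramsey bound of \cite{GG}. Hence $q=\Omega(d/\log d)$.
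\end{IEEEproof}

\section{Connections with Other Schemes}\label{sec:con}
\subsection{Filtered Secret Sharing and Universal Codes}
At full rate, the schemes of \cite{CY,FMSS} are equivalent to coset coding at the source, as shown in \cite{ESS}. The scheme of \cite{SK} is a linear separated code over an extension field. Theorem~\ref{th:bin} thus covers all of them. The lower bound of \cite{FMSS} is for a network code fixed in advance, whereas ours allow the network code and the wiretap code to be chosen together. The lower bound in Corollary~\ref{cor:sep} uses only $\kappa=0$. It therefore shows that the minimum key of \cite{CY} can be incompatible with an alphabet of polynomial size, even for nonlinear codes.

\subsection{Maximally Recoverable Codes}
The proof in \cite[Lemma~3.1]{GGY} shows by a second moment calculation that a random hyperplane meets each of several large sets of points. The last part of the proof of Theorem~\ref{th:bin} is an affine form of that argument, and Theorem~\ref{th:trade} replaces it by an argument about projections so as to handle nonlinear codes and excess key. The trace bound on rank in Step~1 is standard, and is used in the same way for design matrices in \cite{BDWY}. Exponential field size bounds for codes on a grid were proved by a different method in \cite{KLR}. These works do not compare separated codes with general ones.

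\subsection{Keys Generated inside the Network}
Keys drawn at nodes other than the source are usually studied for their effect on the rate \cite{CHK,CLE}. They can also reduce the alphabet at the same rate. Take the network of Corollary~\ref{cor:sep}, and connect a new source to the old one by $n$ parallel edges. If only the new source draws keys, every secure code induces one on $\N(d,m,1)$ with $\kappa=0$, so $Q\ge m^d/(2d+2)$.

If the old source may draw keys too, then $\F_{2m}$ suffices. The new source sends $n$ additive shares of $S$, and the old source recovers $S$ and runs the code of Theorem~\ref{th:code} with fresh keys. The wiretapper misses at least one share, so the shares he sees are independent of $S$ and of all packets in $\N(d,m,1)$.

\section{Conclusion}\label{sec:conc}
We compared separated codes with general secure codes on wiretap networks of type II with secrecy capacity one. The two achieve the same rate, but their alphabets can differ by a factor that is superpolynomial in the network size. On our first family we determined the best separated alphabet within a factor $m(2d+2)$, and showed that a few extra key symbols, which no receiver decodes in full, remove almost all of the cost.

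Several questions remain open. On networks of polynomial size, the bound of \cite{ESS} limits the penalty to $2^{O(\mu\log\mu)}$. Our exponents grow only as $\sqrt\mu\log\mu$ and $\sqrt\mu$, so we have not determined the worst case. For networks with binary secure codes, our superpolynomial bound covers only scalar linear separated codes. Against nonlinear ones we have only the polynomial gap of Example~\ref{ex:three}. It would also be useful to know how the penalty behaves for $k>1$, and when a small leakage is allowed.

\end{document}
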